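# Learning the Smallest Conditionally Valid Prediction Sets Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees on conditional coverage and efficiency have three limitations. Online results compare the learner with the best threshold of a fixed conformity score, whose sets can be far larger than the smallest valid ones. They also need a lower bound on the score density. Finite-sample results that do target the smallest valid set either estimate the conditional distribution or weaken conditional coverage to coverage on average.

We give guarantees without a score, a density assumption, or a model of the distribution. In each of $T$ rounds, $N$ experts propose arbitrary sets, and an adaptive adversary draws the label from a law that is never revealed. The benchmark is the smallest set with coverage $1-\alpha$ under that law. Suppose that some expert proposes it. On a bounded label space, the non-cancelling coverage violation and the absolute size regret are both $O(\sqrt{T\log N})$. On an unbounded label space, the total size can be kept within any additive $\varepsilon\le1$ of the benchmark's, with coverage violation $\sqrt{T\log N\log(T/\varepsilon)}$. For sets of a prescribed shape, with size compared in every round, the rate is $T^{2/3}(\log N)^{1/3}$. We prove matching lower bounds for all three rates, under mild conditions on $N$.

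The upper bounds are oracle inequalities, so they also apply when no expert is optimal. They imply that smallest conditionally valid sets can be learned from any VC class and tracked under unknown drift.

## 1. Introduction

A prediction set $C(X)\subseteq\mathcal Y$ expresses the uncertainty about a label $Y$ given features $X$. It is *conditionally valid* if
$$\mathbb P(Y\in C(X)\mid X)\ge 1-\alpha. \tag{1}$$
Conformal prediction [29] fixes a score $s$, considers the sets $\{y:s(X,y)\le q\}$, and calibrates $q$ so that (1) holds on average over $X$. What one would like to report is the smallest set that satisfies (1) itself. This paper determines how fast that set can be learned.

### 1.1 Prediction Set Efficiency

The smallest set satisfying (1) is a highest-density region of the conditional law. Without covariates, Polonik [23] and Scott and Nowak [26] showed that minimum-volume sets can be learned at a rate governed by the class of candidate sets. No density estimate is needed.

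With covariates, the theory relies on estimates of the conditional distribution [24, 17, 12], and Ohn [22] gives a recent minimax analysis. Kiyani, Pappas and Hassani [13] minimize length after relaxing (1) to averages over a class of covariate shifts. Bach [1] gives a convex loss that treats all coverage levels together. Braun, Jordan and Bach [4] pose the direct problem, in which only the optimal sets are modelled, and prove convergence of a population objective for it.

### 1.2 Online Conformal Prediction

Adaptive conformal inference [8] attains the target coverage frequency on arbitrary sequences. The cost of enforcing such a frequency is studied in [9, 19]. A frequency guarantee lets errors in different rounds cancel. Liang, Ren and Chen [18] obtain minimax rates for a non-cancelling coverage error that is averaged over the covariate.

Our starting point is Vaze [28], who asks for non-cancelling control of both coverage and size against a benchmark that changes in every round. That paper obtains such bounds for threshold rules, including covariate-dependent ones.

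Other work goes beyond a single score. Noarov et al. [21] construct score-free sets whose coverage holds on average over specified events. Lai and Raskutti [15] aggregate sets under a long-run coverage constraint. Srinivas [27] shows that, against the best fixed interval that is valid only on average, multiplicative losses in length or miscoverage are unavoidable.

### 1.3 Fundamental Limitations

**Best threshold versus best set.** The benchmark of [28] is only as good as its score. Suppose $\alpha<1/2$ and the label is uniform on two intervals of length $h$ at distance one. Every valid interval has length at least one, while a valid set of size $2h$ exists.

**Density floors.** Converting a coverage error into a size error has required a lower bound on the score density. For a fixed score, some condition of this kind is needed [28].

**No loss function to minimize.** Thresholds are learned through the pinball loss. The shortest prediction interval is not elicitable [5, 6], so it has no such loss. Conditional coverage is also unobservable, since each conditional law produces a single label.

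### 1.4 Problem Formulation and Results

Let $\mathcal Y$ be a standard Borel space with an atomless $\sigma$-finite measure $\mu$, and put $\tau=1-\alpha\in(0,1)$. Round $t=1,\dots,T$ proceeds as follows.

1. Knowing the past, an adversary chooses a covariate $X_t$, measurable sets $A_t^1,\dots,A_t^N$, and a law $P_t$ on $\mathcal Y$. The learner sees everything except $P_t$.
2. The learner outputs a set $C_t$, possibly at random.
3. A label $Y_t\sim P_t$ is drawn independently of the learner's current randomness and is revealed.

We call $A_t^i$ the proposal of expert $i$ and write $a_t^i=\mu(A_t^i)$. The proposals need not be nested. The law $P_t$ is conditional on the covariate, the past, and any hidden state of the adversary. It may be a point mass.

A finite label space is handled by replacing it with $\mathcal Y\times[0,1)$ and attaching an independent uniform variable to the label. Coverage and size are then averaged over that variable, as for the randomized sets of [25].

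The benchmark size and the largest coverage available at size $v$ are
$$V_t=\min\{\mu(C):P_t(C)\ge\tau\},\qquad M_t(v)=\max\{P_t(C):\mu(C)\le v\}.$$
By the Neyman–Pearson lemma, both extrema are attained, and $M_t$ is nondecreasing, continuous and concave. A set attaining $V_t$ is an *oracle set*. We use the non-cancelling criteria of [28] with this benchmark:
$$Q(T)=\sum_{t=1}^T(\tau-P_t(C_t))_+,\qquad R(T)=\sum_{t=1}^T|\mu(C_t)-V_t|.$$
The **coverage violation** $Q$ and the **size regret** $R$ are evaluated at the realized sets. We also write $\mathrm{Cov}(T)=\sum_t\mathbf 1\{Y_t\in C_t\}$.

An expert can err by covering too little or by being too large. We measure both errors in units of probability:
$$u_t^i=(\tau-P_t(A_t^i))_+,\qquad o_t^i=(M_t(a_t^i)-\tau)_+,\qquad D_i=\sum_{t=1}^T(u_t^i+o_t^i).$$
We call $D_i$ the *defect* of expert $i$. Lemma 1 shows that $o_t^i$ is at most the relative excess size $(a_t^i-V_t)_+/V_t$.

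An expert is *valid* if $u_t^i=0$ for all $t$. It is *exact* if it is valid and $a_t^i=V_t>0$ for all $t$. An exact expert has defect zero. The following summaries treat $\alpha$ and the confidence level as constants.

### 1.5 Model I: Bounded Label Space

Here $\mu(\mathcal Y)=1$. Theorem 5 gives, for every adversary,
$$Q(T)\le\min_iD_i+O(\sqrt{T\log N}).$$
If some expert is exact, then also $R(T)=O(\sqrt{T\log N})$. The same algorithm has $|\mathrm{Cov}(T)-\tau T|=O(\sqrt T)$ on every label sequence. The rate is optimal (Theorem 11), and so is the coefficient one on the defect (Proposition 6).

### 1.6 Model II: Unbounded Label Space

Here $\mu(\mathcal Y)$ may be infinite, and the proposals have size at most one. For any $\varepsilon\in(0,1]$, Theorem 10 keeps the total size within $\varepsilon$ of that of *every* valid expert, at all times. The coverage violation is
$$Q(T)\le\min_iD_i+O\big(\sqrt{T\log N\,\log(T/\varepsilon)}\big)$$
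for $N\ge\log_2^2(T/\varepsilon)$. The extra logarithm is necessary (Theorem 11).

### 1.7 Model III: Structured Prediction Sets

Here the learner must output a member of a given family, such as intervals or ellipsoids, and size is an arbitrary functional. Suppose that some expert always proposes the optimal member of the family. Theorem 12 bounds both $Q(T)$ and the *number of rounds* in which the learner's set is larger than that expert's by
$$O\big(T^{2/3}(\log N)^{1/3}\big).$$
This rate is also optimal (Theorem 13).

**Relation to impossibility results.** Conditional validity and unrestricted volume optimality cannot be obtained nontrivially for all distributions [17, 2, 7]. Our bounds are consistent with this, because the defect is large when no expert is close to the oracle. They show that the only other cost is the complexity of the class of experts. We know of no earlier finite-sample result of this kind, even for independent and identically distributed data.

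**Techniques.** The main new step is Lemma 2, which bounds the unobservable coverage violation by the defect of an expert plus the mean of an observable statistic. Replacing a distance to an unknown law by observable comparisons is in the spirit of Yatracos [31]. We control these statistics by the standard minimax argument behind approachability, defensive forecasting and online multiobjective optimization [3, 30, 16].

**Notation and conventions.** We identify a set with its indicator, and write $P(f)$ and $\mu(f)$ for integrals. Logarithms are natural unless a base is shown. We use the Azuma–Hoeffding inequality in the following form. If each of $T$ martingale differences lies in a predictable interval of length $c$, their sum exceeds $c\sqrt{TL/2}$ with probability at most $e^{-L}$.

## 2. Model I: Bounded Label Space

We begin with two consequences of concavity. The second takes the place of a density floor.

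**Lemma 1.**

(a) *If $V_t>0$, the function $v\mapsto(M_t(v)-\tau)_+$ vanishes on $[0,V_t]$ and is $1/V_t$-Lipschitz.*

(b) *If $\mu(\mathcal Y)=1$, every set $C$ satisfies $\alpha(V_t-\mu(C))_+\le(\tau-P_t(C))_+$.*

*Proof.* If $V_t>0$, continuity gives $M_t(V_t)=\tau$. Since $M_t(0)\ge0$, concavity bounds the slope of $M_t$ beyond $V_t$ by $\tau/V_t$. This proves (a).

For (b), let $v=\mu(C)<V_t$. Concavity on $[v,1]$ and $M_t(1)=1$ give
$$\tau=M_t(V_t)\ge M_t(v)+(V_t-v)\frac{1-M_t(v)}{1-v}\ge P_t(C)+\alpha(V_t-v).\qquad\blacksquare$$

### 2.1 A Certificate for Conditional Coverage

Fix a round and drop the index $t$. The proposals partition $\mathcal Y$ into finitely many nonempty *cells*. A *fractional set* is a function $\varphi:\mathcal Y\to[0,1]$ that is constant on cells and vanishes outside the *allowed* cells. In Model I all cells are allowed. In Model II only the cells inside $\bigcup_iA^i$ are allowed. In both cases, allowed cells have finite measure.

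We round fractional sets by systematic sampling [20]. On each allowed cell of positive measure, fix a measurable map $U$ into $[0,1)$ that is uniform under the normalized restriction of $\mu$. Set $U=0$ elsewhere. For $\vartheta\in[0,1)$, define
$$[\varphi]_\vartheta=\{y:(U(y)+\vartheta)\bmod1<\varphi(y)\}.$$
Then $\mu([\varphi]_\vartheta)=\mu(\varphi)$ for every $\vartheta$. If $\vartheta$ is uniform, each $y$ is included with probability $\varphi(y)$.

A *certified set* consists of a fractional set $\varphi$ and, for each expert $i$, a fractional set $\psi_i$ and a number $\kappa_i\in[0,1]$, subject to
$$\psi_i\le\varphi,\qquad\mu(\psi_i)\le a^i.$$
Thus the learner names a part of its own set that is no larger than the expert's proposal. Certified sets form a compact polytope. Define
$$g_i(y)=\kappa_i\tau+(1-\kappa_i)A^i(y)-\psi_i(y)\in[-1,1].$$

**Lemma 2 (Certificate).** *For every certified set, every law $P$ and every $i$,*
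$$\mathbb E_\vartheta\big(\tau-P([\varphi]_\vartheta)\big)_+\le u^i+o^i+P(g_i).$$

*Proof.* The set $[\psi_i]_\vartheta$ lies inside $[\varphi]_\vartheta$ and has size at most $a^i$. Its probability is therefore at most $M(a^i)\le\tau+o^i$. This lets us remove the positive part:
$$\big(\tau-P([\varphi]_\vartheta)\big)_+\le\big(\tau-P([\psi_i]_\vartheta)\big)_+\le\tau+o^i-P([\psi_i]_\vartheta).$$
The right side has mean $\tau+o^i-P(\psi_i)$. Finally, $\tau\le u^i+\kappa_i\tau+(1-\kappa_i)P(A^i)$. $\blacksquare$

A learner who knew the law could make all these statistics small. Let $p$ be a law on the cells, and let $r$ be at most the $p$-mass of the allowed cells. Order the allowed cells $S$ with $p(S)>0$ by increasing $\mu(S)/p(S)$. Fill them in that order until the mass is $r$, and call the result $\varphi^r$.

This solves a fractional knapsack problem, so $\varphi^r$ has the least size among fractional sets of $p$-mass at least $r$. It is also nondecreasing in $r$.

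**Lemma 3.** *For such an $r\in[0,\tau]$, there is a certified set with $\varphi=\varphi^r$ and $p(g_i)\le\tau-r$ for all $i$.*

*Proof.* Take $\psi_i=\varphi^{\min\{r,p(A^i)\}}$ and $\kappa_i=\mathbf 1\{p(A^i)\ge\tau\}$. Monotonicity gives $\psi_i\le\varphi$, and minimality gives $\mu(\psi_i)\le a^i$. Moreover,
$$p(g_i)=\min\{\tau,p(A^i)\}-\min\{r,p(A^i)\}\le\tau-r.\qquad\blacksquare$$

### 2.2 Algorithm: Certified Set Aggregation

All three of our algorithms have the following form. In each round the learner chooses an action $z$ from a compact convex subset of a Euclidean space. There are finitely many *tests*. Test $j$ has a weight $w_j$ and an increment $\ell_j(z,y)$, which is continuous and convex in $z$ and constant on cells in $y$. The learner plays and updates by
$$z_t\in\arg\min_z\max_y\sum_jw_je^{\ell_j(z,y)},\qquad w_j\leftarrow w_je^{\ell_j(z_t,Y_t)}. \tag{2}$$
A test has *budget* $L$ if its initial weight is $e^{-L}$.

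Suppose that $f(z,\cdot)$ takes values in an interval of length two. The *Hoeffding test for $f$* with budget $L$ has increment $\eta f-\eta^2/2$, where $\eta=\sqrt{2L/T}$. By Hoeffding's lemma, $p(f)\le0$ implies $p(e^\ell)\le1$.

**Lemma 4.** *Suppose the initial weights sum to at most one. Suppose also that in each round, for every law $p$ on the cells, some action $z$ satisfies*
$$\sum_jw_j\,p\big(e^{\ell_j(z,\cdot)}\big)\le\sum_jw_j. \tag{3}$$
*Then the increments of a test with budget $L$ sum to at most $L$ at all times. For a Hoeffding test, let $f_t$ be its function in round $t$ at the action $z_t$. Then*
$$\sum_tf_t(Y_t)\le\sqrt{2TL}\ \text{ always},\qquad\sum_tP_t(f_t)\le2\sqrt{2TL}\ \text{ with probability at least }1-e^{-L}. \tag{4}$$

*Proof.* The left side of (3) is continuous and convex in $z$, and linear in $p$. By the minimax theorem, rule (2) never increases the total weight, whatever the label. Every weight thus stays at most one, which is the first claim.

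For a Hoeffding test this gives $\sum_tf_t(Y_t)\le L/\eta+\eta T/2=\sqrt{2TL}$. Azuma–Hoeffding gives the last claim. $\blacksquare$

**Algorithm.** Fix $\delta\in(0,1)$ and prior weights $\pi_i>0$ with $\sum_i\pi_i\le1$. Put $L_0=\log(8/\delta)$ and $L_i=\log(8/(\pi_i\delta))$. An action is a certified set together with $b\in[0,1]^N$. Run (2) with the following Hoeffding tests:

- for each $i$, the coverage statistic $g_i$, with budget $L_i$;
- for each $i$, the size statistic $h_i(y)=\alpha(\mu(\varphi)-a^i)_+-b_i(\tau-A^i(y))$, with budget $L_i$;
- the two statistics $\pm(\varphi(y)-\tau)$, each with budget $L_0$.

Output $C_t=[\varphi_t]_{\vartheta_t}$ for a fresh uniform $\vartheta_t$.

### 2.3 Upper Bound

**Theorem 5.** *Let $\mu(\mathcal Y)=1$. For every adversary, with probability at least $1-\delta$, the following hold for all experts $i$ simultaneously:*
$$Q(T)\le D_i+4\sqrt{TL_i},$$
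$$R(T)\le\sum_{t=1}^T(a_t^i-V_t)_++\frac{2D_i+7\sqrt{TL_i}}{\alpha},$$
$$|\mathrm{Cov}(T)-\tau T|\le3\sqrt{TL_0}.$$

*Proof.* **Condition (3).** Given $p$, take the certified set of Lemma 3 with $r=\tau$. Then $p(g_i)\le0$ and $p(\varphi)=\tau$.

If $p(A^i)\ge\tau$, minimality gives $\mu(\varphi)\le a^i$, and $b_i=0$ makes $h_i=0$. Otherwise take $b_i=1$ and put
$$\lambda=\frac{\tau-p(A^i)}{1-p(A^i)}\le\frac{\tau-p(A^i)}{\alpha}.$$
The fractional set $A^i+\lambda(1-A^i)$ has mass $\tau$ and size at most $a^i+\lambda$. Hence $\mu(\varphi)\le a^i+\lambda$, which gives $p(h_i)\le0$. So Lemma 4 applies.

**The good event.** Let $\bar c_t=\mathbb E_\vartheta(\tau-P_t([\varphi_t]_\vartheta))_+$. We require the second bound of (4) for all $g_i$ and $h_i$. We also require the Azuma–Hoeffding bounds
$$Q(T)\le\sum_t\bar c_t+\sqrt{TL_0/2},\qquad\Big|\mathrm{Cov}(T)-\sum_t\varphi_t(Y_t)\Big|\le\sqrt{TL_0/2}. \tag{5}$$
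The total failure probability is at most $5\delta/8$.

**Coverage.** Lemma 2 and (4) give $\sum_t\bar c_t\le D_i+2\sqrt{2TL_i}$. With (5), this proves the bound on $Q(T)$. The first bound of (4) gives $|\sum_t\varphi_t(Y_t)-\tau T|\le\sqrt{2TL_0}$. With (5), this proves the bound on $\mathrm{Cov}(T)$.

**Efficiency.** Since $P_t(h_{t,i})\ge\alpha(\mu(C_t)-a_t^i)_+-u_t^i$, inequality (4) gives
$$\alpha\sum_t(\mu(C_t)-a_t^i)_+\le\sum_tu_t^i+3\sqrt{TL_i}. \tag{6}$$
Lemma 1(b) gives $\alpha\sum_t(V_t-\mu(C_t))_+\le Q(T)$. The bound on $R(T)$ follows from
$$|\mu(C_t)-V_t|\le(\mu(C_t)-a_t^i)_++(a_t^i-V_t)_++(V_t-\mu(C_t))_+.\qquad\blacksquare$$

**Remark 1 (Further guarantees).** Inequality (6) compares the learner's size with that of every valid expert, without cancellation and whatever the expert's defect. Overcoverage is controlled too. The identity $|x|=x+2(-x)_+$ and one more use of Azuma–Hoeffding give $\sum_t|P_t(C_t)-\tau|\le2Q(T)+4\sqrt{TL_0}$.

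**Remark 2 (Computation and feedback).** With $m$ cells, (2) is a convex program in $O(Nm)$ variables. For interval proposals, $m\le2N+1$. The update needs to know only which proposals contained the label. The output need not have the shape of the proposals, which is the reason for Model III.

One might hope that a valid expert suffices for small $Q(T)$, whatever its size. The next result rules this out.

**Proposition 6 (The coefficient one is optimal).** *Let $\mathcal Y=[0,1]$, $N=2$ and $c<1$. Suppose an algorithm has $\mathbb ER(T)=o(T)$ whenever some expert is exact. Then there is an adversary with a valid expert $i$ such that $\mathbb EQ(T)-c\,\mathbb ED_i=\Omega(T)$.*

The proof is in Section 7.

### 2.4 Drifting Oracles and VC Classes

Let $G(\theta)\subseteq\mathcal Y$, for $\theta\in[0,1]^k$, be a family of sets, and put $G^\rho(\theta)=\bigcup_{\|\theta'-\theta\|_\infty\le\rho}G(\theta')$. Assume that these sets are measurable and that $\mu(G^\rho(\theta))\le\mu(G(\theta))+B\rho$. Intervals, boxes, balls, and unions of a fixed number of them have this property.

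**Corollary 7 (Tracking).** *In Model I, let $X_t\in[0,1]^d$. Suppose that $G(\theta_t(X_t))$ is an oracle set and $V_t\ge v_0>0$ in every round, where each $\theta_t$ lies in a known $\beta$-Hölder ball with $\beta\in(0,1]$. Put $\mathcal S_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_\infty$. Without knowing $\mathcal S_T$ or $v_0$, one can achieve, with probability at least $1-\delta$,*
$$Q(T),\,R(T)=O\Big(T^{\frac{\beta+d}{2\beta+d}}+T^{\frac{2\beta+d}{3\beta+d}}\mathcal S_T^{\frac{\beta}{3\beta+d}}+\sqrt{T\log(1/\delta)}\Big).$$

The covariates may be adversarial. Only the oracle sets must vary smoothly, and the laws need not. For $\beta=d=1$, the drift term is $T^{3/4}\mathcal S_T^{1/4}$. The corresponding rate for thresholds in [28] is $T^{6/7}\mathcal S_T^{2/7}$, under density assumptions but with only one bit of feedback per round.

For an i.i.d. sample, let $P_x$ be the conditional law at $x$ and let $V(x)$ be its oracle size. For a set-valued map $H$, let $\mathrm{def}_H(x)$ be the one-round defect $u+o$ of $H(x)$ under $P_x$.

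**Corollary 8 (VC classes).** *In Model I, let $\mathcal H$ be a suitably measurable class of set-valued maps whose graphs have VC dimension at most $\nu$, where $\nu\ge1$. Suppose $V(X)\ge v_0>0$ almost surely. For $n\ge2$, put $r_n=\sqrt{\nu\log n/n}+\nu\log n/(nv_0)$. From $2n$ i.i.d. pairs, one can construct a randomized predictor $\widehat C$ with*
$$\mathbb E\big(\tau-P_X(\widehat C(X))\big)_+\le\inf_{H\in\mathcal H}\mathbb E\,\mathrm{def}_H(X)+O(r_n).$$
*If $\mathcal H$ contains an oracle map, then also $\mathbb E|\mu(\widehat C(X))-V(X)|=O(r_n/\alpha)$.*

Corollary 8 gives a finite-sample guarantee for the direct problem posed in [4]. Both corollaries use very many experts, so they are statistical results and do not give fast algorithms. They are proved in Section 10.

## 3. Model II: Unbounded Label Space

After rescaling, the size bound of Theorem 5 is proportional to $\mu(\mathcal Y)$. It says nothing for regression on $\mathbb R^d$, and little for classification with very many labels. We now assume only that $a_t^i\le1$.

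Given a parameter $L$, call expert $i$ *admissible* if $\sum_t(u_t^i)^2\le L$. Every valid expert is admissible. So is an expert that undercovers by at most $\sqrt{L/T}$ in each round. We discount other experts by betting against them. For $b_i\in[0,1]$, define
$$B_i(y)=b_i(\tau-A^i(y))-\tfrac38b_i^2.$$

**Lemma 9.**

(a) *If $b_i=\Delta_i:=(\tau-p(A^i))_+$, then $p(e^{-B_i})\le e^{-\Delta_i^2/2}$.*

(b) *Fix $i$, a predictable choice of the $b_{t,i}$, and a predictable set $I$ of rounds. With probability at least $1-e^{-L}$, if $i$ is admissible then $\sum_{t\in I,\,t\le t'}B_{t,i}(Y_t)\le2L$ for all $t'$.*

*Proof.* In (a), Hoeffding's lemma bounds the logarithm by $-\Delta_i^2+\Delta_i^2/8+3\Delta_i^2/8$. In (b), it gives
$$P_t(e^{B_{t,i}})\le\exp\big(b_{t,i}u_t^i-b_{t,i}^2/4\big)\le\exp\big((u_t^i)^2\big).$$
Hence $\exp\sum_{t\in I,\,t\le t'}\big(B_{t,i}(Y_t)-(u_t^i)^2\big)$ is a supermartingale in $t'$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. $\blacksquare$

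### 3.1 Algorithm: Aggregation with a Declared Shortfall

**Basic idea.** The learner may lower its coverage target by an amount $s$, at a charge of $s^2/2$ in its size tests. A large total charge proves that it has saved volume against every admissible expert. The saving then pays for a new phase with half the learning rate.

**Initialization.** Fix $\varepsilon\in(0,1]$, $K=\lfloor\log_2(T/\varepsilon)\rfloor+1$, and $L\ge\log(4NK/\delta)$. Phase $k\le K$ has learning rate $\eta_k=3L/(2^{k-1}\varepsilon)$. All tests have budget $L$.

**Update.** An action is a certified set, a vector $b\in[0,1]^N$, and a shortfall $s\in[0,1]$. Run (2) with:

- Hoeffding tests for $g_i-s$, one for each $i$, and for $\tau-\varphi-s$;
- a size test for each pair $(k,i)$, whose increment is $\eta_k(\mu(\varphi)-a^i)+s^2/2-B_i(y)$ during phase $k$ and zero otherwise.

Output $[\varphi_t]_{\vartheta_t}$. A phase ends once the sum of $s_t^2$ within it reaches $18L$. If phase $K$ ends, stop the tests and output $\mathcal Y$ thereafter.

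### 3.2 Upper Bound

**Theorem 10.** *Let $a_t^i\le1$. For every adversary, with probability at least $1-\delta$,*
$$\sum_{t\le t'}\mu(C_t)\le\sum_{t\le t'}a_t^i+\varepsilon\qquad\text{for all }t'\le T\text{ and all admissible }i,$$
$$Q(T)\le\min_jD_j+8\sqrt{TKL},\qquad\mathrm{Cov}(T)\ge\tau T-7\sqrt{TKL}.$$

The proof is in Section 6. The size guarantee does not require any expert to be close to the oracle. The multiplicative losses of [27] therefore disappear when the comparator is valid in each round.

### 3.3 Minimax Lower Bound

**Why a logarithm appears.** The same observations can have several explanations. In one, the labels follow their predictive distribution. In another, a hidden variable makes a smaller oracle set available. The learner must respect the size budget of the second explanation, and so it undercovers in the first. An adversary can repeat this at each scale of set size.

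**Theorem 11.** *Let $\mathcal Y=[0,1]$ with Lebesgue measure, and let $\varepsilon>0$. Let $m,K\ge1$ be integers with $mK\le T$ and $1+K2^m\le N$. Suppose that, against every adversary with an exact expert, an algorithm satisfies*
$$Q(T)\le q\quad\text{and}\quad\sum_t\mu(C_t)\le\sum_tV_t+\varepsilon$$
*with probability at least $3/4$. Then*
$$q+2^K\varepsilon\ge\frac{\min\{\alpha,\tau\}}{300}\sqrt{mKT}.$$

The proof is in Section 7.

**Remark 3 (Tightness).** Taking $K=1$ and $m=\lfloor\log_2(N-1)\rfloor$ shows that the rate of Theorem 5 is optimal for $3\le N\le2^T$.

For Theorem 10, let $\varepsilon\le1$, $N\ge\log_2^2(T/\varepsilon)$ and $\log_2N\,\log_2(T/\varepsilon)\le T$. Take $m=\lfloor\frac12\log_2N\rfloor$ and $K=\lfloor\frac14\log_2(T/\varepsilon)\rfloor$. Then $2^K\varepsilon\le T^{1/4}$, so for large $T$,
$$q=\Omega\big(\sqrt{T\log N\,\log(T/\varepsilon)}\big).$$
In this range Theorem 10 allows $L=O(\log N)$, so the bounds match.

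## 4. Model III: Structured Prediction Sets

Let $\mathcal C$ be any family of measurable sets that contains $\mathcal Y$ and all proposals. Let $\Lambda:\mathcal C\to[0,\infty]$ be any size functional. The learner must output a member of $\mathcal C$. Define
$$\tilde o_t^i=\Big(\sup\{P_t(C):C\in\mathcal C,\ \Lambda(C)\le\Lambda(A_t^i)\}-\tau\Big)_+,\qquad R_i^\#(T)=\#\{t:\Lambda(C_t)>\Lambda(A_t^i)\}.$$
An expert now needs to be efficient only within $\mathcal C$. For example, let $\mathcal C$ be the intervals and let $P_t$ be continuous. A shortest valid interval then has $\tilde o_t^i=0$, however many modes $P_t$ has.

### 4.1 Algorithm: Randomized Selection

Fix $L$ with $\log(5N/\delta)\le L\le T$, and put $\gamma=(L/T)^{1/3}$. Add the proposal $A^0=\mathcal Y$. An action is a law $\xi$ on $\{0,\dots,N\}$ together with $b\in[0,1]^N$. Put
$$x_i=\sum_{k:\Lambda(A^k)>\Lambda(A^i)}\xi_k,\qquad\tilde g_i(y)=\sum_{k:\Lambda(A^k)\le\Lambda(A^i)}\xi_k\big(\tau-\gamma-A^k(y)\big).$$
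Run (2) with the following tests, all with budget $L$:

- Hoeffding tests for $\tilde g_1,\dots,\tilde g_N$ and for $\tau-\gamma-\sum_k\xi_kA^k$;
- for each $i\ge1$, a size test with increment $\gamma^2x_i/2-B_i(y)$.

Output $A_t^k$ with $k\sim\xi_t$.

### 4.2 Main Result

**Theorem 12.** *Put $\Gamma=T^{2/3}L^{1/3}$. For every adversary, with probability at least $1-\delta$, we have $\mathrm{Cov}(T)\ge\tau T-4\Gamma$, and every admissible expert $i$ satisfies*
$$R_i^\#(T)\le7\Gamma,\qquad Q(T)\le\sum_t\tilde o_t^i+11\Gamma.$$

**Theorem 13 (Minimax lower bound).** *Let $\mathcal Y=\mathbb R$, and let $\Lambda=\mu$ be Lebesgue measure. There are $c,T_0>0$, depending only on $\alpha$, such that the following holds for $T\ge T_0$ and $T\le N\le e^{cT}$. For every algorithm, there is an adversary whose proposals are intervals of length at most one, and which has an exact expert $i$, such that*
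$$\mathbb E\big[Q(T)+\min\{R_i^\#(T),R(T)\}\big]\ge c\,T^{2/3}(\log N)^{1/3}.$$
*This holds even if the algorithm may output arbitrary measurable sets.*

The proofs are in Sections 8 and 9.

**Remark 4 (The three models differ).** Theorem 13 shows that Theorem 5 needs a bounded label space. It also shows that the total size in Theorem 10 cannot be replaced by the non-cancelling regret $R(T)$.

## 5. Conclusions

The smallest conditionally valid prediction set can be learned at a cost set by the class of candidate sets, with no model of the conditional law. On a bounded label space, coverage and size are both controlled at the usual rate for prediction with expert advice. On an unbounded space, matching the oracle's total size costs the square root of a logarithm, and matching it round by round raises the exponent to $2/3$. Two questions remain: whether these rates can be attained in polynomial time for exponentially large classes, and what the rates are when the learner observes only whether its own set covered the label.

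## References

[1] F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.

[2] R. F. Barber, E. J. Candès, A. Ramdas, R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] S. Braun, M. I. Jordan, F. Bach. Super-level-set regression: conditional quantiles via volume minimization. arXiv:2605.06210, 2026.

[5] J. Brehmer, T. Gneiting. Scoring interval forecasts: equal-tailed, shortest, and modal interval. *Bernoulli*, 2021.

[6] T. Fissler, R. Frongillo, J. Hlavinová, B. Rudloff. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electron. J. Statist.*, 2021.

[7] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. *ICML*, 2025.

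[8] I. Gibbs, E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

[9] Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

[10] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.

[11] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[12] R. Izbicki, G. Shimizu, R. B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *JMLR*, 2022.

[13] S. Kiyani, G. Pappas, H. Hassani. Length optimization in conformal prediction. *NeurIPS*, 2024.

[14] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[15] Y. Lai, G. Raskutti. Online localized conformal prediction. arXiv:2605.05497, 2026.

[16] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*, 2022.

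[17] J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

[18] J. Liang, Z. Ren, Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

[19] M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

[20] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[21] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

[22] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[23] W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.*, 1997.

[24] W. Polonik, Q. Yao. Conditional minimum volume predictive regions for stochastic processes. *JASA*, 2000.

[25] Y. Romano, M. Sesia, E. J. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

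[26] C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.

[27] V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

[28] R. Vaze. Simultaneous coverage and efficiency guarantee in online conformal prediction. arXiv preprint, July 2026.

[29] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[30] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[31] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## 6. Proof of Theorem 10

### Step 1: Verifying condition (3)

There are $NK+N+1$ tests, so the initial weights sum to at most one. Fix a round in phase $k$ and a law $p$. Let $\bar w_i$ be the weights of this phase's size tests, normalized to sum to one. Put $b_i=\Delta_i=(\tau-p(A^i))_+$ and
$$Z=\sum_i\bar w_ie^{-\eta_ka^i-\Delta_i^2/2},\qquad\omega_i=\frac{\bar w_ie^{-\eta_ka^i-\Delta_i^2/2}}{Z},\qquad s=\sum_i\omega_i\Delta_i\in[0,\tau].$$
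The fractional set $\sum_i\omega_iA^i$ has mass at least $\tau-s$. Lemma 3 therefore applies with $r=\tau-s$. It gives a certified set with
$$p(g_i-s)\le0,\qquad p(\tau-\varphi-s)=0,\qquad\mu(\varphi)\le\sum_i\omega_ia^i.$$
This handles the Hoeffding tests. By Jensen's inequality,
$$\frac1Z=\sum_i\omega_ie^{\eta_ka^i+\Delta_i^2/2}\ge e^{\eta_k\mu(\varphi)+s^2/2}.$$
By Lemma 9(a), the total weight of the active size tests is multiplied in expectation by at most $e^{\eta_k\mu(\varphi)+s^2/2}Z\le1$. Hence (3) holds.

### Step 2: The good event

After the tests stop, set $s_t=0$ and $\varphi_t=1$, and take all test functions to be zero. We require:

- Lemma 9(b) for every phase and expert;
- the second bound of (4) for each $g_i-s$;
- $Q(T)\le\sum_t\bar c_t+\sqrt{TL/2}$, where $\bar c_t$ is the round's violation averaged over the rounding;
- $\mathrm{Cov}(T)\ge\sum_t\varphi_t(Y_t)-\sqrt{TL/2}$.

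The total failure probability is at most $(NK+N+2)e^{-L}\le\delta$.

### Step 3: Efficiency

Let $i$ be admissible, and let $I$ be an initial segment of phase $k$. Lemmas 4 and 9(b) give
$$\eta_k\sum_{t\in I}(\mu(C_t)-a_t^i)+\frac12\sum_{t\in I}s_t^2\le3L.$$
Thus the size excess over $I$ is at most $2^{k-1}\varepsilon$. Over a completed phase it is at most $-6L/\eta_k=-2^k\varepsilon$.

Since $a_t^i\le1$ and $2^K\varepsilon>T$, phase $K$ cannot be completed. At any time in phase $k$, the cumulative excess is at most
$$2^{k-1}\varepsilon-\sum_{j=1}^{k-1}2^j\varepsilon\le\varepsilon.$$

### Step 4: Coverage

This step does not need an admissible expert. Each phase has $\sum s_t^2\le18L+1\le19L$. By Cauchy–Schwarz, $\sum_ts_t\le\sqrt{19TKL}$. Rounds that output $\mathcal Y$ have no violation. Lemma 2 and (4) give
$$Q(T)\le D_j+\sqrt{19TKL}+2\sqrt{2TL}+\sqrt{TL/2}\le D_j+8\sqrt{TKL}.$$
The test for $\tau-\varphi-s$ gives
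$$\tau T-\mathrm{Cov}(T)\le\sqrt{19TKL}+\sqrt{2TL}+\sqrt{TL/2}\le7\sqrt{TKL}.\qquad\blacksquare$$

## 7. Proofs of Theorem 11 and Proposition 6

### Step 1: A family of tilted laws

For $h\in(0,1]$ and $|\theta|\le1/2$, let $P_{h,\theta}$ have density $(1+\theta)/h$ on $[0,h/2]$ and $(1-\theta)/h$ on $(h/2,h]$. Its oracle size is $h\,w(|\theta|)$, where
$$w(x)=\max\Big\{\frac{\tau}{1+x},\frac{\tau-x}{1-x}\Big\}.$$
On $[0,1/2]$, both expressions have derivative at most $-c_0$, where $c_0=\frac49\min\{\alpha,\tau\}$. Hence
$$w(x)-w(x')\ge c_0(x'-x)\qquad\text{for }x\le x'. \tag{7}$$
The density is at least $1/(2h)$ on $[0,h]$, so $M$ has slope at least $1/(2h)$ there. Every set $C$ therefore satisfies
$$h\,w(|\theta|)-\mu(C)\le2h\big(\tau-P_{h,\theta}(C)\big)_+. \tag{8}$$

### Step 2: One label process with several explanations

Let $n=\lfloor T/(mK)\rfloor$ and $\Delta=1/(5\sqrt n)$. Use $K$ stages, each with $m$ blocks of $n$ rounds. Stage $k$ has scale $h_k=2^{k-K}$ and ends at time $T_k$. Each block of stage $k$ has an independent uniform sign $\sigma$. Given the sign, its labels are i.i.d. from $P_{h_k,\sigma\Delta}$.

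Given only the past labels, $Y_t$ has law $P_{h_k,\theta_t}$, where $\theta_t=\Delta\,\mathbb E[\sigma\mid\text{past labels}]$. Write $\bar V_t=h_kw(|\theta_t|)$.

The two signed laws have Kullback–Leibler divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. The quantity $\mathbb E|\theta_t|/\Delta$ is the total variation distance between the two laws of the block's earlier labels. Pinsker's inequality gives
$$\mathbb E|\theta_t|\le\Delta\sqrt{3n\Delta^2/2}\le\Delta/4. \tag{9}$$

Expert $0$ proposes an oracle set of $P_{h_k,\theta_t}$. For each stage $k$ and each $\boldsymbol\sigma\in\{\pm1\}^m$, expert $(k,\boldsymbol\sigma)$ proposes oracle sets for the signs $\boldsymbol\sigma$ during stage $k$, and copies expert $0$ otherwise. Any remaining experts copy expert $0$. Consider the following adversaries.

- Adversary $0$ sets $P_t=P_{h_k,\theta_t}$ in every stage $k$. In leftover rounds it uses the uniform law, and all experts propose an oracle set. Expert $0$ is exact.
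- Adversary $(k,\boldsymbol\sigma)$ agrees with adversary $0$ before stage $k$, and uses the signed laws during stage $k$. Afterwards it uses the uniform law on $[0,\min\{1,\varepsilon/T\}]$, and all experts propose an oracle set. Expert $(k,\boldsymbol\sigma)$ is exact.

For uniform $\boldsymbol\sigma$, the proposals, labels and outputs up to $T_k$ have the same joint law under both adversaries. Apply the size guarantee to each adversary $(k,\boldsymbol\sigma)$ and average over $\boldsymbol\sigma$. It follows that the event
$$E_k=\Big\{\sum_{t\le T_k}\mu(C_t)\le\sum_{t\le T_{k-1}}\bar V_t+mn\,h_kw(\Delta)+2\varepsilon\Big\}$$
has probability at least $3/4$ under adversary $0$.

### Step 3: Summing over scales

From now on we work with adversary $0$. Let $Q_k$ be the violation in stage $k$, and put $W_k=\sum_{t\in\text{stage }k}(\Delta-|\theta_t|)$. On $E_k$, inequalities (7) and (8) give
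$$2\sum_{l\le k}h_lQ_l\ge\sum_{t\le T_k}(\bar V_t-\mu(C_t))\ge c_0h_kW_k-2\varepsilon.$$
The left side is nonnegative off $E_k$ too. Divide by $h_k$ and sum over $k$. Since $\sum_{k\ge l}h_l/h_k\le2$ and $\sum_k1/h_k\le2^K$,
$$4Q(T)\ge c_0\sum_kW_k\mathbf 1_{E_k}-2^{K+1}\varepsilon. \tag{10}$$

The event $F=\{Q(T)\le q\}$ has probability at least $3/4$. We have $0\le W_k\le mn\Delta$, and (9) gives $\mathbb EW_k\ge\frac34mn\Delta$. Therefore $\mathbb E[W_k\mathbf 1_{E_k\cap F}]\ge mn\Delta/4$. Multiplying (10) by $\mathbf 1_F$ and taking expectations gives
$$q+2^{K-1}\varepsilon\ge\frac{c_0Kmn\Delta}{16}=\frac{c_0Km\sqrt n}{80}.$$
Since $n\ge T/(2mK)$, Theorem 11 follows. $\blacksquare$

### Proof of Proposition 6

Put $\zeta=\min\{\alpha,\tau\}/2$, and choose $0<h\le\zeta/4$ with $c(\zeta+4h)<\zeta$. Expert 1 always proposes $[0,h]$, and expert 2 always proposes $[0,2h]$. Define laws that are uniform on each of $[0,h]$, $(h,2h]$ and $(2h,1]$, with masses
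$$P_+:(\tau+\zeta,\ 0,\ \alpha-\zeta),\qquad P_-:(\tau-\zeta,\ \zeta,\ \alpha).$$
If $P_t=(P_++P_-)/2$ in every round, expert 1 is exact. Hence $\mathbb E\sum_t\mu(C_t)\le hT+o(T)$.

Now let the adversary choose $P_t\in\{P_+,P_-\}$ by a fresh hidden fair coin. The observations have the same law, so the size bound still holds. Under $P_-$, concavity gives $M(v)\le\tau-\zeta(2-v/h)$ for all $v$. Since $C_t$ is independent of the current coin,
$$\mathbb EQ(T)\ge\frac\zeta2\sum_t\Big(2-\frac{\mathbb E\mu(C_t)}h\Big)\ge\frac{\zeta T}2-o(T).$$
Expert 2 is valid. It has $o_t^2=0$ under $P_-$ and $o_t^2\le\zeta+4h$ under $P_+$. Thus $\mathbb ED_2\le(\zeta+4h)T/2$, and the choice of $h$ completes the proof. $\blacksquare$

## 8. Proof of Theorem 12

### Step 1: Verifying condition (3)

Given $p$, let $\xi$ be the point mass on a smallest proposal with $p(A^k)\ge\tau-\gamma$. One exists because $A^0=\mathcal Y$. Every Hoeffding statistic then has nonpositive mean under $p$.

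Take $b_i=\Delta_i=(\tau-p(A^i))_+$. Here $x_i\in\{0,1\}$, and $x_i=1$ implies $\Delta_i>\gamma$. By Lemma 9(a), the weight of size test $i$ is multiplied in expectation by at most $e^{(\gamma^2x_i-\Delta_i^2)/2}\le1$.

### Step 2: Efficiency

We require Lemma 9(b) for each $i$, and the second bound of (4) for each $\tilde g_i$. We also require the one-sided Azuma–Hoeffding bounds, with deviation $\sqrt{TL/2}$, for the effect of sampling $k\sim\xi_t$ on $Q(T)$, on $\mathrm{Cov}(T)$, and on each $R_i^\#(T)$. The total failure probability is at most $(3N+2)e^{-L}\le\delta$.

For admissible $i$, Lemmas 4 and 9(b) give $\sum_tx_{t,i}\le6L/\gamma^2=6\Gamma$. Since $\sqrt{TL}\le\Gamma$, we obtain $R_i^\#(T)\le7\Gamma$.

### Step 3: Coverage

If $\Lambda(A_t^k)\le\Lambda(A_t^i)$, then $P_t(A_t^k)\le\tau+\tilde o_t^i$. In that case $(\tau-P_t(A_t^k))_+\le\tau+\tilde o_t^i-P_t(A_t^k)$. Bounding the other violations by one gives
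$$\sum_k\xi_{t,k}\big(\tau-P_t(A_t^k)\big)_+\le x_{t,i}+\gamma+\tilde o_t^i+P_t(\tilde g_{t,i}).$$
Summing over $t$ and using $\gamma T=\Gamma$,
$$Q(T)\le\sum_t\tilde o_t^i+7\Gamma+2\sqrt{2TL}+\sqrt{TL/2}\le\sum_t\tilde o_t^i+11\Gamma.$$
The remaining Hoeffding test gives $\tau T-\mathrm{Cov}(T)\le\gamma T+\sqrt{2TL}+\sqrt{TL/2}\le4\Gamma$. $\blacksquare$

## 9. Proof of Theorem 13

### Step 1: Two close laws with different oracle sizes

Put
$$\Delta=\Big(\frac{\alpha\tau\log N}{64T}\Big)^{1/3},\qquad n=\Big\lfloor\frac{\alpha\tau}{4\Delta^2}\Big\rfloor,\qquad J=\lfloor T/n\rfloor.$$
For small $c$ and large $T_0$, we have $\Delta\le\min\{\alpha,\tau\}/2$, $1\le n\le T$ and $\Delta\ge64/\sqrt N$. It follows that $nJ\ge T/2$. Since $n\ge\alpha\tau/(8\Delta^2)$, we also have $4\Delta J\le\frac12\log N$.

Define laws that are uniform on each of $[0,\frac12]$, $(\frac12,1]$ and $(1,1+1/\Delta]$, with masses
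$$P^1:(\tau,\ \Delta,\ \alpha-\Delta),\qquad P^0:(\tau-\Delta,\ \Delta,\ \alpha).$$
Both densities are nonincreasing. Hence $[0,\frac12]$ is an oracle set for $P^1$, and $[0,1]$ is one for $P^0$. A set of size at most $3/4$ has violation at least $\Delta/2$ under $P^0$. A larger set exceeds the oracle size by more than $1/4$ under $P^1$. Moreover,
$$n\,\chi^2(P^1\|P^0)=n\Big(\frac{\Delta^2}{\tau-\Delta}+\frac{\Delta^2}\alpha\Big)\le\frac{2n\Delta^2}{\alpha\tau}\le\frac12. \tag{11}$$

### Step 2: Random experts

Use $J$ blocks of $n$ rounds. Give each expert an independent pattern in $\{0,1\}^J$ with i.i.d. Bernoulli$(\Delta)$ entries. In block $j$, the expert proposes the oracle set indicated by its $j$th entry.

Choose an expert $i$ uniformly, call its pattern $\omega$, and use $P^{\omega_j}$ in block $j$. In leftover rounds, use $P^0$ and let all experts propose $[0,1]$. Expert $i$ is exact. We may reveal all $N$ patterns to the learner in advance.

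For a round $t$ in block $j$, define
$$\zeta_t=\mathbf 1\{\omega_j=1,\ \mu(C_t)>\tfrac34\}+\tfrac\Delta2\,\mathbf 1\{\omega_j=0,\ \mu(C_t)\le\tfrac34\}\in[0,1].$$
By Step 1, $Q(T)+\min\{R_i^\#(T),R(T)\}\ge\frac14\sum_t\zeta_t$.

### Step 3: The patterns do not help the learner

We use a second-moment form of the soft-covering argument [10]. Let $\mathbb Q$ be the law under which $\omega$ is a fresh pattern, independent of the experts' patterns. Under $\mathbb Q$, only the labels of block $j$ carry information about $\omega_j$. By (11) and Pinsker's inequality, their two possible laws are within total variation distance $1/2$. Hence
$$x:=\mathbb E_{\mathbb Q}\zeta_t\ge\tfrac12\min\{\Delta,(1-\Delta)\Delta/2\}\ge\Delta/8.$$

Let $O$ consist of $\omega_j$ and the labels of all $J$ blocks. Write $p(\cdot\mid\omega)$ for its density given a pattern, and $\bar p$ for its marginal density. Consider the joint law of $O$ and the experts' patterns $\omega^1,\dots,\omega^N$. The likelihood ratio of the true joint law to that under $\mathbb Q$ is
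$$\mathcal L=\frac1N\sum_{k=1}^N\frac{p(O\mid\omega^k)}{\bar p(O)}.$$
Under $\mathbb Q$ and given $O$, the summands are i.i.d. with mean one. Therefore
$$\mathrm{Var}_{\mathbb Q}(\mathcal L)\le\frac1N\,\mathbb E_\omega\int\frac{p(\cdot\mid\omega)^2}{\bar p}.$$

The expectation factorizes over blocks. Block $j$ contributes $\Delta\cdot\frac1\Delta+(1-\Delta)\cdot\frac1{1-\Delta}=2$. In any other block, the marginal law is at least $(1-\Delta)(P^0)^{\otimes n}$. By (11), that block contributes at most $1+\Delta e^{1/2}/(1-\Delta)\le1+4\Delta$. Thus
$$\mathrm{Var}_{\mathbb Q}(\mathcal L)\le2e^{4\Delta J}/N\le2/\sqrt N.$$

By Cauchy–Schwarz, $\zeta_t^2\le\zeta_t$ and $x\ge8/\sqrt N$,
$$\mathbb E\zeta_t=\mathbb E_{\mathbb Q}[\mathcal L\zeta_t]\ge x-\sqrt{2x/\sqrt N}\ge x/2\ge\Delta/16.$$
Summing over at least $T/2$ rounds gives an expected loss of at least $T\Delta/128$. Some fixed choice of the patterns and of $i$ attains this average, which proves the theorem. $\blacksquare$

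## 10. Proofs of Corollaries 7 and 8

### Proof of Corollary 7

Consider the scales $\rho_j=2^jT^{-\beta/(2\beta+d)}\le1$, for $j\ge0$. The Hölder ball has a $\rho_j$-net in the supremum norm of log-cardinality $O(\rho_j^{-d/\beta})$ [14]. Put $J_j=\lfloor T\rho_j^{2+d/\beta}\rfloor\ge1$.

Create an expert for each sequence $(\hat\theta_t)$ of net elements with at most $J_j$ changes. It proposes $G^{2\rho_j}(\hat\theta_t(X_t))$. The logarithm of the number of these experts is at most
$$J_j\log(eT/J_j)+O\big((J_j+1)\rho_j^{-d/\beta}\big)=O(T\rho_j^2).$$
Spread prior mass $2^{-j-1}$ evenly over them. Since $T\rho_j^2\ge4^j$, each has $L_i=O(T\rho_j^2+\log(1/\delta))$.

Take the smallest scale $\rho=\rho_j$ with $\rho^{3+d/\beta}\ge\mathcal S_T/T$. If there is none, then $\mathcal S_T=\Omega(T)$ and the claim is trivial.

Start from a net element within $\rho$ of $\theta_1$. Keep it until its distance from $\theta_t$ exceeds $2\rho$, then replace it with an element within $\rho$ of $\theta_t$, and repeat. Each change uses more than $\rho$ of the path length, so there are at most $\lfloor\mathcal S_T/\rho\rfloor\le J_j$ changes.

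The resulting expert's set contains $G(\theta_t(X_t))$ and lies inside $G^{4\rho}(\theta_t(X_t))$. It is therefore valid, with $a_t^i-V_t\le4B\rho$. By Lemma 1(a), $D_i\le4B\rho T/v_0$. Theorem 5 gives
$$Q(T),\,R(T)=O\big(T\rho+\sqrt{T\log(1/\delta)}\big),$$
and the choice of $\rho$ gives the stated rate. $\blacksquare$

### Proof of Corollary 8

For each of the first $n$ pairs, draw an extra label $Y_t'\sim\mu$ independently. Keep one member of $\mathcal H$ for each membership pattern on the $2n$ points $(X_t,Y_t)$ and $(X_t,Y_t')$. By Sauer's lemma, this leaves $N$ experts with $\log N=O(\nu\log n)$.

We use the ε-net theorem [11]. For a class of VC dimension $\nu$ and $n$ i.i.d. points, it states that with probability at least $1-1/n$, every member containing no sample point has probability $O(\nu\log n/n)$.

Fix $H\in\mathcal H$, and let $H'$ be its representative. The symmetric differences with the graph of $H$ form a class of VC dimension at most $\nu$. Apply the theorem to this class and to each of the two samples. With probability at least $1-2/n$,
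$$\mathbb E_XP_X\big(H(X)\triangle H'(X)\big)+\mathbb E_X\mu\big(H(X)\triangle H'(X)\big)=O(\nu\log n/n).$$
The first term controls the change in $u$. By Lemma 1(a), the second controls the change in $o$. Hence
$$\mathbb E_X\mathrm{def}_{H'}(X)\le\mathbb E_X\mathrm{def}_H(X)+O\big(\nu\log n/(nv_0)\big).$$
If $H$ is an oracle map, then also $\mathbb E_X(\mu(H'(X))-V(X))_+=O(\nu\log n/n)$.

Run the algorithm of Theorem 5 on the remaining $n$ pairs, with the uniform prior and $\delta=1/n$. Let $\widehat C$ be the prediction rule given by the weights at the start of a uniformly random round. That round's pair is independent of those weights. The two expected errors of $\widehat C$ are therefore $\mathbb EQ(n)/n$ and $\mathbb ER(n)/n$. Theorem 5 bounds them as claimed, and the failure events contribute $O(1/n)$. $\blacksquare$
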